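# The Price of Confidence in Safe Bayesian Optimization with Monotonicity Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the sequential maximization of an unknown function $f(s,x)$ on $[0,1]\times[0,1]^d$ when, with probability $1-\delta$, all actions must satisfy $g(s,x)\le h$ for an unknown function $g$ that increases in $s$. Losalka and Scarlett (2024) bounded the regret in terms of the information gain and $\log(1/\delta)$. We determine the minimax regret jointly in the horizon $T$ and in $\delta$, up to logarithmic factors, when $g$ has any Matérn smoothness $\nu<1$ and $f$ has Matérn smoothness at least 2. It is always polynomially smaller than the information gain bounds. Moreover, it grows as a *power* of $1/\delta$, over a polynomially large range, if and only if $d<1+1/(2\nu)$. For example, with the exponential kernel and $d=1$, it is $\tilde\Theta(\min\{T^{5/7}\delta^{-1/7},\,T^{3/4}\})$.

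## 1 INTRODUCTION

Safe Bayesian optimization seeks the maximum of an unknown function while never violating an unknown constraint. The usual approach, going back to Sui et al. (2015), is to sample only where a confidence band certifies safety. The width of the band depends logarithmically on the permitted failure probability $\delta$, which suggests that stringent safety requirements cost almost nothing.

Losalka and Scarlett (2024) used this approach when the safety function $g$ increases, at a known minimum rate, in one variable $s$. Their algorithm M-SafeOpt has regret
$$O\Big(\beta_T^f\sqrt{T\gamma_T^f}+\beta_T^g\sqrt{T\gamma_T^g}\Big),\tag{1}$$
where $\gamma_T$ is the maximum information gain and $\beta_T$ is the confidence parameter. In this work, we determine how far (1) can be improved for Matérn safety functions that need not be Lipschitz. The optimal power of $T$ turns out to depend on how small $\delta$ is.

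**Motivating Applications:** In dose finding, $s$ is a dose, $x$ describes a patient or a second drug, and $g$ is toxicity. An investigator may trust that toxicity rises with the dose without trusting any bound on how abruptly it rises. Matérn kernels with $\nu<1$, including the exponential kernel, express this situation.

**Related Work:** The closest works are Losalka and Scarlett (2023, 2024). They prove upper bounds, and the latter argues that a positive minimum slope is necessary. Without safety constraints, Scarlett et al. (2017) proved Matérn lower bounds by hiding a bump, and Cai and Scarlett (2021) obtained a logarithmic dependence on $1/\delta$ by a change of measure. We use both techniques. Ma and Scarlett (2026) showed that $\sqrt{T\gamma_T}$ is an unconstrained lower bound, up to logarithms, for every non-constant continuous kernel on a compact domain.

For safe linear bandits, Pacchiano et al. (2024) give a lower bound in terms of the initial safety gap. The lower bound of Wang et al. (2022) reveals the safe set to the learner, and so does not charge for reaching it. Their step-by-step escalation for Lipschitz responses is a precursor of the marches used below. Estimating a boundary along a grid of lines is standard in active learning without safety constraints (Locatelli et al., 2018). We are not aware of an earlier polynomial dependence on $1/\delta$ in the minimax regret of safe kernelized optimization.

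**Contributions:**

1. We prove a lower bound for every $\nu\in(0,1)$, $d\ge1$, $T$ and $\delta\le0.1$. It holds even for a known linear objective.
2. We give a randomized algorithm that matches it up to logarithmic factors, both for finding the global safe optimum and for optimizing $s$ at every $x$.
3. We identify the best power of $T$ in any guarantee that is polylogarithmic in $1/\delta$. For fixed $\delta$, this power can be beaten exactly when $d<1+1/(2\nu)$.

## 2 PROBLEM STATEMENT

Let $d\ge1$, $D=d+1$ and $\mathcal D=[0,1]^D$. In round $t\le T$, a possibly randomized algorithm selects $z_t=(s_t,x_t)\in\mathcal D$ and observes $f(z_t)$ and $g(z_t)$, each with independent $\mathcal N(0,1)$ noise. A point is *safe* if $g\le h$ there. We call $s$ its *height* and $x$ its *column*.

**Goal:** We consider both goals of Losalka and Scarlett (2024). Let $f_*(x)$ be the largest safe value of $f$ in column $x$, and let $f_*=\max_xf_*(x)$. For goal (i), the regret is $R_T=\sum_t(f_*-f(z_t))$. For goal (ii), the algorithm also reports an estimate $\hat s_t^{(x)}$ for every column, and the regret is the larger of
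$$R_T'=\sum_t\big(f_*(x_t)-f(z_t)\big),\qquad R_T^{\mathcal X}=\sum_t\sup_x\big(f_*(x)-f(\hat s_t^{(x)},x)\big).$$
A run is safe if all its actions, and for goal (ii) all its estimates, are safe. An algorithm is *$\delta$-safe* if its run is safe with probability at least $1-\delta$ on every instance. The minimax regret $\mathcal R(T,\delta)$ is the infimum of those $R$ for which some algorithm, on every instance, has a safe run with regret at most $R$ with probability at least $1-\delta$. Throughout, $\delta\le0.1$.

**Assumptions:** The kernels $k_f$ and $k_g$ are Matérn, with smoothness $\nu_f$ and $\nu\in(0,1)$ respectively. An *instance* satisfies $\|f\|_{k_f}\le B_f$, $\|g\|_{k_g}\le B_g$, $g(0,x)\le h$, and, for $s'<s$,
$$f(s,x)-f(s',x)\le L_f(s-s'),\qquad g(s,x)-g(s',x)\ge L_g'(s-s'),$$
where $B_f,B_g,L_f,L_g'>0$. The algorithm knows these parameters, the kernels, $h$, $T$ and $\delta$. Constants $c,C$ may depend on all parameters except $T$ and $\delta$, and $\tilde O$ hides powers of $\log(T/\delta)$.

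Put $m=\nu+D/2$ and $k=\lfloor m\rfloor+1\ge2$. The RKHS of $k_g$ consists of the restrictions to $\mathcal D$ of functions in the Sobolev space $H^m(\mathbb R^D)$. Its norm is equivalent to the smallest $H^m$ norm of an extension (Wendland, 2004, Chapter 10).

**Exponents:** Define
$$\theta=\frac{2\nu d}{2\nu+1},\qquad \alpha=\frac{(1-\theta)_+}{d},$$
and define $\kappa_0\le\kappa_1$ as follows.

| Range | $\kappa_0$ | $\kappa_1$ |
|---|---|---|
| $d\ge2$ or $\nu\ge\frac12$ | $\frac{3d}{2\nu+1}$ | $\max\{\kappa_0,\ d-1+\frac1\nu\}$ |
| $d=1$ and $\nu<\frac12$ | $\frac{4-2\nu}{2\nu+1}$ | $\frac1\nu-1+\frac3{2\nu+2}$ |

Let $N(\epsilon)=\min\{\delta^{-\alpha}\epsilon^{-\kappa_0},\epsilon^{-\kappa_1}\}$. The solution of $N(\epsilon)=T\epsilon^2$ is
$$\epsilon_T=\min\big\{(\delta^\alpha T)^{-1/(2+\kappa_0)},\ T^{-1/(2+\kappa_1)}\big\}\in[T^{-1/2},1].$$
For $\epsilon\le1$, put $\bar\tau=\min\{\epsilon,\epsilon^{3/(2m)}\}$ and $\bar n=\bar\tau\epsilon^{-1/\nu}\ge1$. In both ranges, substitution gives
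$$\epsilon\,\bar\tau^{-D}\bar n^{\theta}=\epsilon^{-\kappa_0},\qquad N(\epsilon)=\epsilon^{-\kappa_0}\min\{\delta^{-1/d},\bar n\}^{(1-\theta)_+}.\tag{2}$$

## 3 PROPOSED ALGORITHM

Write $u=h-g$ for the safety margin, and $b(x)$ for the greatest safe height in column $x$. Every safe point satisfies
$$b(x)-s\le u(s,x)/L_g'.\tag{3}$$
Distances are in the sup norm, and $\lfloor t\rfloor_2$ is the largest integer power of two not exceeding $t$. Dyadic cubes of a given side partition the domain, and extrema over cubes are taken over their closures.

**Algorithm Design:** From a point with margin $\epsilon$, continuity alone permits a step of length about $\epsilon^{1/\nu}$. We lengthen the steps in two ways. First, a Sobolev function can be irregular in only a few places, and a random path usually misses them. Second, by monotonicity, two measurements in a column control the whole segment between them. This permits long sideways steps, provided that each also descends slightly.

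The algorithm maintains a frontier $\underline b(x)$, initially zero, and a label $M(x)$ wherever $\underline b(x)>0$. It also maintains a candidate set $\mathcal C$, initially $\mathcal D$. Let $\pi(s,x)=(\min\{s,\underline b(x)\},x)$. A column is *live* if it contains a candidate strictly above its frontier.

There are phases $\epsilon=\frac14,\frac18,\dots$, ending with the first $\epsilon\le\epsilon_T$. Phase $\epsilon$ uses $\tau_0=\lfloor\bar\tau\rfloor_2$ and $w=\lfloor c\epsilon^{1/\nu}\rfloor_2$, for a small constant $c$, and has three steps.

1. *Expand.* Call Visit on every dyadic cube of side $\tau_0$ whose bottom height is at most $1-4\tau_0$, in order of increasing height.
2. *Estimate.* Form a set $Y$ by choosing a representative of $\pi(\mathcal C)$ in each dyadic $\epsilon$-cube that meets it. Starting from a fresh Gaussian process prior for $f$, sample the point of $Y$ with the largest posterior variance, $\lceil C\gamma_T^f\epsilon^{-2}\log(T/\delta)\rceil$ times in succession. Let $\hat F(z)$ be the posterior mean at the representative of $\pi(z)$.
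3. *Eliminate.* Delete each candidate $z$ with $\hat F(z)<\max\hat F-2C_1\epsilon$, for a large constant $C_1$. The maximum is over all candidates for goal (i), and over those in the column of $z$ for goal (ii).

Afterwards, the algorithm repeatedly plays a point of $\pi(\mathcal C)$. It stops whenever $T$ rounds have been used. The estimate $\hat s_t^{(x)}$ is the height of $\pi(z)$ for any candidate $z$ in column $x$. Steps 2 and 3 follow Vakili et al. (2021a) and Li and Scarlett (2022). Expanding only where this may help the objective follows M-SafeOpt.

**Measurements:** To *measure* a point, sample it until the average $\hat u$ of its $t$ new margin observations satisfies
$$\sqrt{2\log(8T^2/\delta)/t}\le\eta\max\{\epsilon,\hat u\},\qquad \eta=2^{-k-4}.$$

**Parameters of a Cube:** Let $K$ be the least power of two with $K\ge2k$. Let $p_0$ be the least power of two exceeding both $K$ and $C(\log^2(2T)/\delta)^{1/d}$. For a dyadic cube $Q=[a,a+\tau)\times P$ with $w\le\tau\le\tau_0$, put
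$$Q^+=[a,a+4\tau]\times\overline P,\qquad n=\tau/w,\qquad I=\log_2(4n),$$
$$p=\min\{p_0,Kn\},\qquad L=\big\lfloor\tau\,(p/(Kn))^{\theta/d}\big\rfloor_2,\qquad r=\lfloor\tau n^{-\theta/d}\rfloor_2.$$
Then $r\le L\le\tau$ and $r^{2\nu+1}\le\tau w^{2\nu}$. Let $P_\sigma$ be the set of vertices of the dyadic $\sigma$-cubes in $P$.

**Visit$(Q)$:** Let $X$ be the set of live $x\in P$ with $\underline b(x)\in[a,a+\tau)$.

1. If some $x\in X$ has a label $M(x)\ge4\epsilon$, take $z=(\underline b(x),x)$.
2. Otherwise, if some $x\in X$ has $\underline b(x)=0$, measure all of $\{0\}\times P_r$. Take as $z$ any point whose measurement is at least $4\epsilon$.
3. If no $z$ was found, return. Otherwise, call Test$(Q,z)$.
4. If the test passes with value $M$, set $\underline b(x)=a+\tau$ and $M(x)=M$ for all $x\in P$ with $\underline b(x)<a+\tau$. If it aborts, visit the $2^D$ children of $Q$, lower ones first.

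**Marches:** Let $p'\ge K$ be a power of two. To *march* along a segment with parameter $p'$, measure, in increasing order, the points at the distinct fractions
$$t\in\{j2^{-i}/p':0\le i\le I,\ 1\le j\le p'\}$$
of its length. A point with $t\le2^{-I}$ is *initial*. Every other point has an *order* $i<I$, defined by $2^{-i-1}<t\le2^{-i}$. Then $t=j2^{-i}/p'$ for an integer $j>k$, so its $k$ *predecessors*, at fractions $(j-1)2^{-i}/p',\dots,(j-k)2^{-i}/p'$, have already been measured.

**Test$(Q,z)$:** Measure $z$ and call the result $M$. If $\tau=w$, pass with value $M$. Otherwise, perform the following steps, aborting as soon as any measurement differs from $M$ by more than $4\eta M$.

1. *Climb.* Draw $z'=(s',x')$ uniformly from $[a+3\tau,a+4\tau]\times P$. March from $z$ to $z'$ with parameter $p\tau/L$.
2. *Spread.* Let $G=(x'+L\mathbb Z^d)\cap P$. At height $s'$, march with parameter $p$ along the edges of a spanning tree of this grid, outwards from $x'$. Each edge is axis-parallel and has length $L$.
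3. *Glide.* For $\sigma=L,L/2,\dots,r$, reach each column of $P_\sigma$ from a column of the preceding grid ($G$ or $P_{2\sigma}$) within distance $\sigma$. Start at the height at which that column was reached. Follow the columns of a march with parameter $p_\sigma$, descending by $\zeta_\sigma$ at each step. Here $p_\sigma\ge K$ is the least power of two with
$$p_\sigma^{2\nu}\ge I(I+1)(\sigma/r)^{2\nu+1},\qquad\text{and}\qquad\zeta_\sigma=\frac{\tau}{I(I+1)p_\sigma}.$$
Before each non-initial step, measure its $k$ predecessor columns at both the old and the new height.
4. *Check.* Measure $\{a,a+2\tau\}\times P_r$, and pass with value $M$.

## 4 THEORETICAL RESULTS

We now state our main results, whose proofs are in Appendix A.

**Theorem 1 (Lower bound).** *Suppose that $B_g>\|h+3L_g'(s-\frac12)\|_{k_g}$. There is $c>0$ such that, for either goal, all $T\ge1$, all $\delta\le0.1$ and every $\delta$-safe algorithm, some instance gives regret at least $cT\epsilon_T$ with probability greater than $0.1$. This holds for any $\nu_f>0$, even if $f$ is a known positive multiple of $s$. For goal (ii), it holds for $R_T^{\mathcal X}$ alone.*

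**Theorem 2 (Upper bound).** *Suppose that $\nu_f>1$. For either goal, with probability at least $1-\delta$, the algorithm of Section 3 has a safe run with regret*
$$\tilde O\Big(T\epsilon_T+\sqrt{T\gamma_T^f}\Big).$$

We have $\gamma_T^f=\tilde O(T^{D/(2\nu_f+D)})$ (Vakili et al., 2021b; see also Ma and Scarlett, 2026, Table 1). If $\nu_f\ge2$, then $D/\nu_f\le d\le\kappa_0$, so the first term dominates. This gives the following.

**Corollary 1.** *If $\nu_f\ge2$ and $B_g$ is as in Theorem 1, then for both goals,*
$$\mathcal R(T,\delta)=\tilde\Theta\Big(\min\Big\{T^{\frac{1+\kappa_0}{2+\kappa_0}}\,\delta^{-\frac{\alpha}{2+\kappa_0}},\ T^{\frac{1+\kappa_1}{2+\kappa_1}}\Big\}\Big).$$

Since the objective in Theorem 1 increases in $s$, the same rate holds when $f$ is also assumed monotone. Some examples follow. The last column is what (1) would give even with a constant $\beta_T^g$.

| $\nu$ | $d$ | Minimax regret | $\sqrt{T\gamma_T^g}$ |
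|---|---|---|---|
| $1/2$ | 1 | $\min\{T^{5/7}\delta^{-1/7},\,T^{3/4}\}$ | $T^{5/6}$ |
| $1/2$ | 2 | $T^{4/5}$ | $T^{7/8}$ |
| $1/4$ | 1 | $\min\{T^{10/13}\delta^{-2/13},\,T^{26/31}\}$ | $T^{9/10}$ |
| $1/4$ | 2 | $\min\{T^{5/6}\delta^{-1/36},\,T^{6/7}\}$ | $T^{13/14}$ |

The improvement is always polynomial, because $\kappa_1<D/\nu$. Next, observe that $\kappa_1>\kappa_0$ exactly when $\theta<1$, by (2). Taking $\delta=T^{-C}$ with $C$ large therefore gives the following.

**Corollary 2.** *In the setting of Corollary 1, the smallest $\beta$ such that $\mathcal R(T,\delta)\le T^\beta\,\mathrm{polylog}(T/\delta)$ for all $T$ and $\delta$ is $(1+\kappa_1)/(2+\kappa_1)$. For fixed $\delta$, the optimal exponent is $(1+\kappa_0)/(2+\kappa_0)$. These differ if and only if $d<1+1/(2\nu)$.*

To interpret the threshold, consider the first range of parameters. A hidden rise of the boundary by $\epsilon$ requires changing $g$ by order $\epsilon$ along a vertical segment of length $\epsilon$. The norm bound then forces a width of $\epsilon^{3/(2\nu+1)}$, leaving $\epsilon^{-\kappa_0}$ hiding places. Alternatively, one can use fewer hiding places, by a factor $p^\theta$, and surround each with $p$ layers. Any layer might conceal an obstacle in one of about $p^d$ positions. When $\delta\ll p^{-d}$, every layer must be inspected, so the cost is multiplied by $p^{1-\theta}$.

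## 5 CONCLUSION

We have determined the minimax regret of monotone safe optimization for Matérn safety functions with $\nu<1$ and smooth objectives. In low dimensions, it depends polynomially on the confidence level. We have not optimized the logarithmic factors or the dependence on $L_f$ and $L_g'$. Our upper bound also uses a Lipschitz objective, so the exact rate when $f$ is itself rough remains open.

# Appendix

## A PROOFS

### A.1 Proof of Theorem 1

Write $\lambda=L_g'$, and fix $f=c_fs$ with $c_f>0$ small enough to satisfy the assumptions. Let $\epsilon$ be below a small constant. Around a center $x_c$, we use the coordinates
$$v=(s-\tfrac12)/\epsilon,\qquad y=(x-x_c)/L,$$
where $L\le\epsilon$ is chosen below. In this subsection, $|y|$ is the Euclidean norm, and $L,p$ are unrelated to Section 3. Fix three smooth functions:

- $\psi(v,y)\ge0$ is supported in $\{|v|<\frac12,|y|<\frac12\}$, with $\partial_v\psi\le1$ and $\psi(0)>0$. Choose $c_\psi>0$ with $\psi(c_\psi,0)\ge3c_\psi$.
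- $\omega:\mathbb R\to[0,10]$ is supported in $[-4,12]$, equals 10 on $[-3,0]$, and has $\omega'\ge-1$.
- $\chi$ is nondecreasing, equals 0 on $(-\infty,1]$, and equals 1 on $[2,\infty)$.

Suppose that a $\delta$-safe algorithm satisfies, on every instance with this objective,
$$\mathbb P(R\ge c_fc_\psi\epsilon T)\le0.1,\tag{4}$$
where $R$ is $R_T$ or $R_T^{\mathcal X}$, according to the goal. We will prove that
$$T\ge cN(\epsilon)/\epsilon^2.\tag{5}$$
For $\epsilon=c'\epsilon_T$, the right side is at least $cT/c'^2$. This is a contradiction for small $c'$, which proves the theorem.

#### A.1.1 The cost of crossing a layer

**Lemma 1.** *Let $g_0$ be an instance with no safe point above height $\frac12$, and let $A_0\supseteq\dots\supseteq A_J$. Suppose that there are instances as follows, all within $C\epsilon$ of $g_0$ in the sup norm.*

*(a) An instance $g_*$ equals $g_0$ outside $A_J$ and has a safe point at height $\frac12+c_\psi\epsilon$.*

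*(b) For each $j<J$, a family of at most $1/(10\delta)$ instances equal $g_0$ outside $A_j$. Every $g_0$-safe point of $A_{j+1}$ is unsafe for some member. At each point of $A_j\setminus A_{j+1}$, at most $C$ members differ from $g_0$.*

*Then, under $g_0$, the expected number of actions in $A_0$ is at least $c(J+1)/\epsilon^2$.*

*Proof.* Let $n(A)$ count the actions in $A$. Let $\mathcal E$ be the event that all actions and estimates are safe for $g_0$. Then $\mathbb P_0(\mathcal E)\ge0.9$. Under $g_*$, this event forces $R\ge c_fc_\psi\epsilon T$, so $\mathbb P_*(\mathcal E)\le0.1$ by (4). Pinsker's inequality and the chain rule give
$$2(0.8)^2\le\mathrm{KL}(\mathbb P_0\|\mathbb P_*)\le C\epsilon^2\,\mathbb E_0n(A_J).\tag{6}$$
The two laws agree on runs that avoid $A_J$, so we also have
$$\mathbb P_0(\mathcal E\text{ holds and }A_J\text{ is visited})\ge0.8.\tag{7}$$

Fix $j<J$, with family $\{g_i\}$. Let $t_1$ be the first round with an action in $A_{j+1}$, or $T+1$ if there is none. Let $\xi_t$ be the safety observation minus $g_0(z_t)$, and put
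$$Z_i=\sum_{t<t_1}(g_i-g_0)(z_t)\,\xi_t,\qquad V_i=\sum_{t<t_1}(g_i-g_0)(z_t)^2.$$
Whether $t<t_1$ is known before $\xi_t$ is observed. Hence, by (b),
$$\mathbb E_0\sum_i Z_i^2=\mathbb E_0\sum_iV_i\le C\epsilon^2\,\mathbb E_0n(A_j\setminus A_{j+1}).$$
Suppose that the right side is at most $0.05$. By Markov's inequality, with probability at least $0.9$, all $|Z_i|$ and $V_i$ are at most 1.

The event $E_i=\{t_1\le T,\ g_i(z_{t_1})>h\}$ is determined before the observation in round $t_1$. The likelihood ratio at that moment is $e^{Z_i-V_i/2}$. By (7) and (b), $\mathbb P_0(\bigcup_iE_i)\ge0.8$. Therefore,
$$\sum_i\mathbb P_i(E_i)=\mathbb E_0\sum_i\mathbf 1_{E_i}e^{Z_i-V_i/2}\ge0.7e^{-3/2}>0.1.$$
However, $\delta$-safety bounds this sum by $0.1$. Thus $\mathbb E_0n(A_j\setminus A_{j+1})\ge c/\epsilon^2$. Summing over $j$ and adding (6) proves the lemma. ∎

#### A.1.2 Admissible perturbations

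In both constructions, $g_*=g_0-\lambda\epsilon\psi(v,y)$. The instances in (b) have the form $g_0+\lambda\epsilon\,\omega(v)\Phi$, where the *obstacle* $\Phi\in[0,1]$ is nondecreasing in $s$.

Each function we use is $h+3\lambda(s-\frac12)$ plus at most two perturbations. Each perturbation has slope at least $-\lambda$ in $s$ and vanishes at $s=0$. Thus the slope and initial safety assumptions hold. A point with $\Phi=1$ and $v\in[-3,0]$ is unsafe, because $3v+10>0$.

By the assumption on $B_g$, it remains to make the $H^m$ norms of the perturbations smaller than a fixed constant. Suppose that $\phi$ is supported on a set of volume $V$, and that its weak derivatives of each order $j\le k$ are $O(\epsilon\rho^{-j})$, where $\rho\le1$. Interpolating between $L^2$ and $H^k$ gives
$$\|\phi\|_{H^m}^2\le C\epsilon^2V\rho^{-2m}.\tag{8}$$
In particular, $\|g_*-g_0\|_{H^m}^2\le C\epsilon^3L^{-2\nu-1}$.

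#### A.1.3 Construction for $d\ge2$ or $\nu\ge1/2$

Let $g_0=h+3\lambda(s-\frac12)$. Set
$$L=C_2(\epsilon^3p^{2\nu})^{1/(2\nu+1)},\qquad p=\begin{cases}\max\{1,\lfloor c_2\min\{\delta^{-1/d},\bar n\}\rfloor\},&\theta<1,\\1,&\theta\ge1.\end{cases}$$
We choose $C_2$ large and then $c_2$ small. Since $\bar n=\epsilon^{1-1/\nu}$, we have $L\le\epsilon$ for small $\epsilon$.

Pack $cL^{-d}$ disjoint balls of radius $16L$ into $[0,1]^d$. Around each center, define
$$A_j=\{|y|<16,\ v+3-|y|\ge j/p\},\qquad 0\le j\le J=p-1.$$
The support of $\psi$ lies in $A_J$, so (a) holds. If $p=1$, then (b) is vacuous.

Otherwise, take a maximal $1/(10p)$-separated subset of $\{|y|\le3\}$. It has at most $(61p)^d\le1/(10\delta)$ points. For each such point $y_0$ and each $j<J$, put
$$v_0=|y_0|-3+\frac jp,\qquad \Phi=\chi\bigg(\frac{v-v_0}{2\sqrt{(10p)^{-2}+|y-y_0|^2}}\bigg).$$

**Support and overlap.** If $\omega\Phi\ne0$, then $v-v_0>2|y-y_0|$, so
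$$v+3-|y|\ge j/p+|y-y_0|.$$
Since $v\le12$, the point lies in $A_j$. If it is outside $A_{j+1}$, then $|y-y_0|<1/p$, which holds for only $O(1)$ choices of $y_0$.

**Covering.** A $g_0$-safe point of $A_{j+1}$ has $v\in[-3,0]$ and $|y|\le3$. Choose $y_0$ within $1/(10p)$ of $y$. Then $v-v_0\ge0.9/p$, so $\Phi=1$ and the point is unsafe for this obstacle.

**Norm.** On the support, $v-v_0\in[1/(5p),15]$. Split the perturbation by a smooth dyadic partition of unity in $v-v_0$. The piece with $v-v_0\asymp\rho$ has volume $O(\epsilon L^d\rho^D)$, and its derivatives of order $i$ are $O(\epsilon(L\rho)^{-i})$. By (8), its norm is at most $C(\epsilon^3L^{-2\nu-1})^{1/2}\rho^{-\nu}$. These norms sum to at most $C(\epsilon^3p^{2\nu}L^{-2\nu-1})^{1/2}$, which is small by the choice of $C_2$.

Lemma 1 now applies around every center, with the same $g_0$. Summing gives
$$T\ge cL^{-d}p\,\epsilon^{-2}\ge c\,\epsilon^{-\kappa_0}p^{1-\theta}\epsilon^{-2}.$$
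By (2), this is (5).

#### A.1.4 Construction for $d=1$ and $\nu<1/2$

Here the norm bound allows many narrow channels separated by unsafe walls. Set
$$L=C_2\epsilon^{3/(2\nu+2)},\qquad p=\max\{1,\lfloor c_2\min\{1/\delta,\bar n\}\rfloor\},\qquad \ell=C_2(\epsilon^2L/p)^{1/(2\nu+1)}.$$
With $C_2$ large, and then $c_2$ and $\epsilon$ small, we have $\ell\le L/p$, $L\le\epsilon$ and $p\le1/(10\delta)$.

Let $W:\mathbb R\to[0,1]$ be smooth and 8-periodic, with $W(y)=0$ for $|y|\le1$ and $W(y)=1$ for $2\le|y|\le4$. Define
$$g_0=h+3\lambda(s-\tfrac12)+\lambda\epsilon\,\omega(v)W(x/L).$$
After a fixed smooth cutoff in $x$ outside $[0,1]$, the last term has squared norm at most $C\epsilon^3L^{-2\nu-2}$ by (8). This is small.

There are at least $c/L$ centers $x_c\in8L\mathbb Z$ with $[x_c-4L,x_c+4L]\subseteq[0,1]$. Around each, put
$$s_j=\tfrac12-2\epsilon+j\ell,\qquad A_j=\{|y|<4,\ s\ge s_j\},\qquad 0\le j\le J=\lfloor\epsilon/\ell\rfloor.$$
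Condition (a) again holds. Divide $[x_c-2L,x_c+2L]$ into $p$ equal intervals. For each such interval $U$ and each $j<J$, use
$$\Phi=\big(1-\chi(|y|-1)\big)\,\chi\bigg(\frac{s-s_j}{\sqrt{\ell^2/4+\operatorname{dist}(x,U)^2}}\bigg).$$

**Support and overlap.** This vanishes outside $A_j$. On $A_j\setminus A_{j+1}$, it vanishes unless $\operatorname{dist}(x,U)<\ell\le L/p$, which holds for $O(1)$ intervals.

**Covering.** Because of the walls, a $g_0$-safe point of $A_{j+1}$ has $|y|<2$ and $v\in[-2,0]$. Thus $\Phi=1$ for the interval containing $x$.

**Norm.** Here $k=2$, and $\operatorname{dist}(x,U)^2$ has a bounded weak second derivative, so (8) applies. A dyadic piece with $s-s_j\asymp\rho\in[\ell/2,L]$ has volume $O(\rho(L/p+\rho))$. Its squared norm is therefore at most $C\epsilon^2(L/p+\rho)\rho^{-2\nu-1}$. These norms sum to at most $C(\epsilon^2(L/p)\ell^{-2\nu-1})^{1/2}$. The remaining piece, with $s-s_j\gtrsim L$, has squared norm at most $C\epsilon^3L^{-2\nu-1}$. Both bounds are small.

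Summing Lemma 1 over the channels gives
$$T\ge \frac{c\,\epsilon}{L\ell}\,\epsilon^{-2}\ge c\,\epsilon^{1-5/(2\nu+1)}p^{1/(2\nu+1)}\epsilon^{-2}=c\,\epsilon^{-\kappa_0}p^{1-\theta}\epsilon^{-2}.$$
This is (5), and Theorem 1 follows. ∎

### A.2 Proof of Theorem 2

#### A.2.1 Regularity of the margin

Extend $u$ to $\mathbb R^D$ with $\|u\|_{H^m}\le C$, and write
$$\Delta_v^ku(z)=\sum_{j=0}^k(-1)^j\tbinom kj u(z-jv).$$
In phase $\epsilon$, a dyadic $\sigma$-cube is *rough* if $|\Delta_v^ku(z)|>\eta\epsilon$ for some $z$ in it and some $\|v\|_\infty\le4\sigma$. A dyadic cube $Q$ is *wild* if
$$\max_{Q^+}u\ge\epsilon\qquad\text{and}\qquad\min_{Q^+}u\le(1-\eta)\max_{Q^+}u.$$

**Lemma 2.** *Let $q=\max\{2,d/(1-\nu)\}$, and let $\sigma\le1$ be a power of two.*

*(i) We have $|u(z)-u(z')|\le C\|z-z'\|_\infty^\nu$.*

*(ii) Suppose that the points $x_i$ have diameter $O(\sigma)$, and that $\sum c_i=0$, $\sum c_ix_i=0$ and $\sum|c_i|=O(1)$. Every interval of length $\zeta$ contains an $s$ with $|\sum_i c_iu(s,x_i)|^2\le C\sigma^{2\nu+1}/\zeta$.*

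*(iii) At most $C\sigma^{2\nu}/\epsilon^2$ cubes of side $\sigma$ are rough.*

*(iv) At most $C\log(1/\epsilon)\big(\sigma^\nu\log(2/\sigma)/\epsilon\big)^q$ cubes of side $\sigma$ are wild.*

The proof of (iv) uses the sign change of a derivative between successive level crossings, in the spirit of the Sobolev truncation theorem of Bourdaud and Meyer (1991).

*Proof.* Split the Fourier transform into dyadic shells. This gives $u=\sum_\rho u_\rho$, over powers of two $\rho\le1$, where $u_\rho$ has frequencies at most $1/\rho$ and $\|u_\rho\|_2\le C\rho^m$. For a dyadic $\rho$-cube $\Gamma$, let
$$a_\Gamma=\max_{|\beta|\le k}\rho^{|\beta|}\sup_\Gamma|\partial^\beta u_\rho|.$$
The rescaled Sobolev inequality on each cube, followed by Plancherel's theorem, gives
$$\sum_\Gamma a_\Gamma^2\le C\rho^{-D}\|u_\rho\|_2^2\le C\rho^{2\nu}.\tag{9}$$
In particular, the series converges uniformly, and $u$ vanishes at infinity.

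(i) At distance $t$, the difference is at most $C\sum_\rho\rho^\nu\min\{1,t/\rho\}\le Ct^\nu$.

(ii) The conditions imply $|\sum_jc_je^{\mathrm i\xi\cdot x_j}|\le C\min\{1,\sigma^2|\xi|^2\}$. Fourier inversion in $x$ and the Cauchy–Schwarz inequality give
$$\int\Big|\sum_ic_iu(s,x_i)\Big|^2ds\le C\|u\|_{H^m}^2\int_{\mathbb R^d}\frac{\min\{1,\sigma^4|\xi|^4\}}{|\xi|^{2m}}\,d\xi\le C\sigma^{2\nu+1}.$$
The integral converges because $2m-d=2\nu+1\in(0,4)$. Now average over the interval.

(iii) Consider the $\ell^2$ norm, over $\sigma$-cubes, of $\sup_{z,v}|\Delta_v^ku_\rho(z)|$. By (9), it is at most $C\rho^\nu$ for $\rho\le\sigma$. For $\rho>\sigma$, it is at most
$$C(\sigma/\rho)^k(\rho/\sigma)^{D/2}\rho^\nu=C\sigma^\nu(\sigma/\rho)^{k-m}.$$
These bounds sum to $O(\sigma^\nu)$, and Chebyshev's inequality gives the claim.

(iv) We use two seminorms. Let $E(\phi)$ be the $\ell^q$ norm, over $\sigma$-cubes, of the maximum error of multilinear interpolation of $\phi$ from the vertices. For a sequence $(e_i)$, its $q$-variation is
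$$\sup_{i_0<i_1<\cdots}\Big(\sum_j|e_{i_{j+1}}-e_{i_j}|^q\Big)^{1/q}.$$
Let $V(\phi)$ be the $\ell^q$ norm, over the axis-parallel lines of $\sigma\mathbb Z^D$, of the $q$-variation of the sequence of *increments* of $\phi$ along the line.

For $\rho\le\sigma$, both $E(u_\rho)$ and $V(u_\rho)$ are at most $C\rho^\nu$, by (9) and $q\ge2$.

For $\rho>\sigma$, divide each line into blocks of edges lying in single $\rho$-cubes. In a block belonging to $\Gamma$, the increments have size and total variation at most $C(\sigma/\rho)a_\Gamma$. In a sum defining the $q$-variation, the terms within this block thus contribute at most $C((\sigma/\rho)a_\Gamma)^q$. Terms that join different blocks are bounded using the sizes of the increments, and each block occurs in at most two of them. Each $\Gamma$ meets $O((\rho/\sigma)^d)$ lines, so
$$V(u_\rho)\le C(\sigma/\rho)^{1-d/q}\rho^\nu\le C\sigma^\nu.$$
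Taylor's theorem gives $E(u_\rho)\le C(\sigma/\rho)^{2-D/q}\rho^\nu\le C\sigma^\nu$. Summing over $\rho$,
$$E(u)+V(u)\le C\sigma^\nu\log(2/\sigma).\tag{10}$$

Fix a level, and consider grid edges on which $u$ strictly crosses it with an increment of size at least $c\epsilon$. On each line, a negative increment occurs between any two upward crossings, and the increments tend to zero at infinity. Each such upward crossing therefore contributes at least $(c\epsilon)^q$ to $V(u)^q$. Downward crossings are symmetric. Hence there are at most $C(V(u)/\epsilon)^q$ such edges.

Now take a wild cube $Q$, and let $H=\max_{Q^+}u$. Apart from $C(E(u)/\epsilon)^q$ choices of $Q$, all four cubes in $Q^+$ have interpolation error at most $\eta\epsilon/4$. Then $Q^+$ has a grid vertex with value at least $(1-\eta/4)H$, and another with value at most $(1-3\eta/4)H$. A grid path of at most $d+4$ edges in $Q^+$ joins them.

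One of these edges spans a subinterval of $[H/2,H]$ of length $c_3H$, where $c_3=\eta/(2d+8)$. It therefore strictly crosses one of the levels $(\epsilon/2)(1+c_3/2)^i$, $i\ge0$. Only $O(\log(1/\epsilon))$ levels are relevant, since $u$ is bounded, and each edge lies in $O(1)$ sets $Q^+$. The edge count and (10) prove (iv). ∎

We choose the constant in $w$ so that (i) gives $|u(z)-u(z')|\le\eta\epsilon$ at distance $w$. We also choose it so that, in our two uses of (ii), the bound is at most $(\eta\epsilon)^2$ whenever $\sigma^{2\nu+1}/\zeta\le w^{2\nu}$.

#### A.2.2 The failure probability

A Gaussian tail bound and a union bound over windows of consecutive rounds show that, with probability at least $1-\delta/4$, every measurement satisfies
$$|\hat u-u|\le\eta\max\{\epsilon,\hat u\}\tag{11}$$
and uses $\tilde O(\max\{\epsilon,u\}^{-2})$ rounds.

For Estimate, we use Theorem 1 of Vakili et al. (2021a): for a design independent of the noise, the posterior mean at a fixed point has error at most $(B_f+\sqrt{2\log(2/\delta')})$ times the posterior standard deviation, with probability at least $1-\delta'$. Our design has this property conditionally on $Y$. Also, posterior variances decrease, and their sum over $t$ selected points is $O(\gamma_t^f)$. Hence, after $t$ steps, all variances on $Y$ are $O(\gamma_t^f/t)$. Since $|Y|\le\epsilon^{-D}$, all completed Estimate steps have error at most $\epsilon$ on $Y$, with probability at least $1-\delta/4$.

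Finally, put $\ell=L/p$. A step of order $i$ in Climb or Spread has predecessors spaced by at most $4\cdot2^{-i}\ell$. Call the step *unlucky* if $p<Kn$ and its new point lies in a rough cube of side $2^{-i}\ell$.

**Lemma 3.** *With probability at least $1-\delta/2$, no step is unlucky.*

*Proof.* Condition on the history before a test with $p=p_0<Kn$. Fix an order $i$ and a cube $\Gamma$ of side $\sigma=2^{-i}\ell$.

Climb has at most $\tau/\ell$ planned points of order $i$, each uniform on a cube of side at least $2^{-i-1}\tau$. They hit $\Gamma$ with probability at most
$$(\tau/\ell)(2\ell/\tau)^D\le C(L/\tau)p^{-d}.$$
The planned points of order $i$ in Spread lie in at most $2dp$ fixed translates of $\{s'\}\times(x'+L\mathbb Z^d)$. Each translate hits $\Gamma$ with probability at most $(\sigma/\tau)(\sigma/L)^d$. The total is again at most $C(L/\tau)p^{-d}$.

For a fixed phase and side $\tau$, each $Q$ is tested at most once, and each $\Gamma$ meets $O(1)$ sets $Q^+$. By Lemma 2(iii), there are at most $C(\ell/w)^{2\nu}$ rough cubes of side at most $\ell$. The total probability for this phase and side is thus at most
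$$Cp^{-d}\frac L\tau\Big(\frac\ell w\Big)^{2\nu}=Cp^{-d}\Big(\frac L\tau\Big)^{2\nu+1}\Big(\frac np\Big)^{2\nu}\le Cp_0^{-d}.$$
There are $O(\log^2(2T))$ pairs of phases and sides, so the choice of $p_0$ completes the proof. ∎

From now on, we work on the intersection of these three events, which has probability at least $1-\delta$.

#### A.2.3 Analysis of a test

**Lemma 4.** *If $z\in\overline Q$ and $u(z)\ge2\epsilon$, then Test$(Q,z)$ samples only safe points of $Q^+$ and makes $\tilde O(n^\theta p^{(1-\theta)_+})$ measurements. If it aborts, then $Q$ is wild. If it passes, then $u(a+\tau,x)\in[M/2,2M]$ for all $x\in P$.*

*Proof.* By (11), $M\ge\epsilon$ and $|u(z)-M|\le\eta M$. The case $\tau=w$ follows from Lemma 2(i). Otherwise, every point measured without aborting satisfies
$$|u-M|\le6\eta M.\tag{12}$$
Suppose that $k$ consecutive equally spaced points satisfy (12), and that the $k$th difference ending at the next point has size at most $\eta\epsilon$. Solving for the margin at that point gives
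$$|u-M|\le(2^k-1)6\eta M+\eta\epsilon<M/2,\tag{13}$$
so the point is safe.

**Safety of Climb and Spread.** Initial points lie within $4\tau2^{-I}=w$ of the start of their march, and are safe by Lemma 2(i). If $p=Kn$, then $4\ell\le w$, so the same argument applies to every other step, using its nearest predecessor. If $p<Kn$, then no step is unlucky, and (13) applies.

**Safety of Glide and Check.** There are at most $I$ values of $\sigma$, and each lowers the height by at most $\tau/I$. Hence Glide stays at height at least $a+2\tau$. All repeated measurements of a column, including those in Check, are safe by monotonicity. Initial steps are safe by monotonicity and Lemma 2(i).

Consider any other step, from height $s$ to $s-\zeta_\sigma$. Its predecessor columns satisfy (12) at both heights. By monotonicity, they satisfy it at all heights in between. Their spacing is at most $\sigma/p_\sigma$, and
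$$(\sigma/p_\sigma)^{2\nu+1}/\zeta_\sigma\le r^{2\nu+1}/\tau\le w^{2\nu}.$$
By Lemma 2(ii), the horizontal $k$th difference has size at most $\eta\epsilon$ at some height in $[s-\zeta_\sigma,s]$. By (13), the new column is safe at that height, and hence at $s-\zeta_\sigma$.

**Aborting.** By (11), the offending point has margin below $(1-3\eta)M$ or above $(1-\eta)(1+4\eta)M$. In either case, the smaller of this margin and $u(z)$ is at most $1-\eta$ times the larger. Thus $Q$ is wild.

**Passing.** All columns of $P_r$ satisfy (12) throughout $[a,a+2\tau]$. So does their multilinear interpolant at any $x\in P$. By Lemma 2(ii), this interpolant is within $\eta\epsilon$ of $u(\cdot,x)$ at some height in $[a,a+\tau]$, and at some height in $[a+\tau,a+2\tau]$. Monotonicity now gives $|u(a+\tau,x)-M|\le7\eta M<M/2$.

**Cost.** Climb and Spread make $\tilde O(p(\tau/L)^d)=\tilde O(n^\theta p^{1-\theta})$ measurements. At spacing $\sigma$, Glide makes
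$$\tilde O\big((\tau/\sigma)^d(\sigma/r)^{d/\theta}\big).$$
This power of $\sigma$ is largest at $\sigma=L$ or $\sigma=r$, where it is $\tilde O(n^\theta p^{1-\theta})$ or $\tilde O(n^\theta)$ respectively. Check makes $O(n^\theta)$ measurements. ∎

#### A.2.4 Analysis of an expansion

By induction, $\underline b\le b$ at all times, and every label satisfies $u(\underline b(x),x)\in[M(x)/2,2M(x)]$. Indeed, both ways of choosing $z$ in Visit ensure $u(z)\ge2\epsilon$, so Lemma 4 applies. Height zero is safe by assumption, and so the whole run is safe.

Let $C_0=4+8/L_g'$. Call a column *finished* in phase $\epsilon$ if it is not live or if $b(x)-\underline b(x)\le C_0\epsilon$. Raising the frontier and deleting candidates both preserve this property.

**Lemma 5.** *Expand finishes every column and makes $\tilde O(N(\epsilon))$ measurements.*

*Proof.* We claim that if $x\in P$ has $\underline b(x)\ge a$ when Visit$(Q)$ starts, then afterwards $x$ is finished or $\underline b(x)\ge a+\tau$. We use induction on $\tau$, and need only consider $x\in X$.

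The claim is immediate if the test passes. If it aborts, then $\tau>w$, and we apply the induction hypothesis to the lower and then the upper child containing the column.

Suppose that no $z$ is found. If $\underline b(x)>0$, then its label gives $u(\underline b(x),x)\le8\epsilon$, and $x$ is finished by (3). If $\underline b(x)=0$, then (11) and monotonicity show that all columns of $P_r$ have margin at most $5\epsilon$ at every height. Lemma 2(ii), applied to multilinear interpolation, gives an $s\in[0,\tau]$ with $u(s,x)\le6\epsilon$. Hence $b(x)\le\tau+6\epsilon/L_g'$, proving the claim.

Applying the claim to successive layers, each column ends either finished or with $\underline b(x)\ge1-3\tau_0$. In the latter case, it is also finished.

We next count the visits that take samples. By Lemma 2(iv), the number of wild cubes, over all sides in $[w,\tau_0]$, is
$$\tilde O\big((\tau_0^\nu/\epsilon)^q\big)=\tilde O(\epsilon\tau_0^{-D}).$$
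For this identity, use $q=d/(1-\nu)$ and $\tau_0\asymp\epsilon$ in the first parameter range, and $q=2$ and $\tau_0^{2m}\asymp\epsilon^3$ in the second. By Lemma 4, this bounds the number of aborted tests, and hence the number of visits of side less than $\tau_0$.

Every other visit that takes samples either belongs to the bottom layer or passes a test of side $\tau_0$. The bottom layer has $\tau_0^{-d}\le\epsilon\tau_0^{-D}$ cubes. A passed test implies $a+\tau_0\le\inf_Pb$. It also involves a live column $x\in X$, for which the preceding phase gives
$$b(x)\le\underline b(x)+2C_0\epsilon<a+\tau_0+2C_0\epsilon.$$
This inequality is trivial in the first phase. Thus only $O(\epsilon/\tau_0)$ values of $a$ are possible for each $P$.

In total, $\tilde O(\epsilon\tau_0^{-D})$ visits take samples. Each makes $O(n^\theta)$ measurements at height zero and at most one test. Since $n=O(\bar n)$ and $p=\tilde O(\min\{\delta^{-1/d},\bar n\})$, Lemma 4 and (2) give the result. ∎

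#### A.2.5 Bounding the cumulative regret

Since $\nu_f>1$, Sobolev embedding shows that $f$ is $C$-Lipschitz. Define
$$F(s,x)=f(\min\{s,b(x)\},x).$$
Its global maximum is $f_*$, and its maximum in column $x$ is $f_*(x)$.

After Expand, Lemma 5 gives $|f(\pi(z))-F(z)|\le C\epsilon$ for every candidate, and this bound persists as the frontier rises. After Estimate, we therefore have $|\hat F-F|\le C_1\epsilon$ on $\mathcal C$, which specifies $C_1$. It follows that Eliminate retains the relevant maximizers of $F$, and that every survivor is within $4C_1\epsilon$ of the relevant maximum. Consequently, throughout phase $\epsilon$, every point of $\pi(\mathcal C)$ has instantaneous regret $O(\epsilon)$. For the first phase, this follows from the boundedness of $f$.

Every point $(s',x')$ sampled in Expand is within $4\epsilon$ of a live frontier point $(s,x)$, which belongs to $\pi(\mathcal C)$. For goal (i), its regret is thus $O(\epsilon)$.

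For goal (ii), let $s''$ be an optimal safe height in column $x'$. If $s''\ge s'$, then the regret is at most $L_fu(s',x')/L_g'$ by (3). Otherwise, $(s'',x')$ is within $4\epsilon$ of the safe point $(\min\{s'',s\},x)$, so
$$f_*(x')\le f_*(x)+O(\epsilon)\le f(s,x)+O(\epsilon)\le f(s',x')+O(\epsilon).$$
In all cases, one measurement contributes
$$\tilde O\big((\epsilon+u)\max\{\epsilon,u\}^{-2}\big)=\tilde O(1/\epsilon)$$
to the regret. This also holds for $R_T^{\mathcal X}$, whose summands are $O(\epsilon)$.

By Lemma 5, Expand contributes $\tilde O(N(\epsilon)/\epsilon)$ in phase $\epsilon$. Since $\epsilon\ge\epsilon_T/4$, this is $\tilde O(N(\epsilon_T)/\epsilon_T)=\tilde O(T\epsilon_T)$. Estimate contributes
$$\tilde O\big(\min\{T\epsilon,\gamma_T^f/\epsilon\}\big)=\tilde O\Big(\sqrt{T\gamma_T^f}\Big).$$
There are $O(\log(2T))$ phases, and the rounds after the last phase contribute $O(T\epsilon_T)$. Adding these terms proves Theorem 2. ∎
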